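# Exact worst-case convergence exponents of an inertial spectral projection method for nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The derivative-free method iSDFM of Aji et al. combines inertial Barzilai–Borwein parameters with a hyperplane projection. Its line search contains the power $1/c$ of the trial residual, where $c\ge1$. We show that this constant determines the worst-case speed of the method. For solvable Lipschitz monotone equations, the smallest of the first $k$ residuals is $o(k^{-c/(2c+2)})$. The error is $O(k^{-c/2})$ under a local error bound, and $O(k^{-(c-1/2)})$ under strong monotonicity. The first and third exponents are optimal for every admissible choice of parameters, and the second is optimal whenever the initial trial step is one. We also treat a family of nearly scalar $2\times2$ linear systems, assuming a unit initial step, convergent inertial weights and two nonresonance conditions. Depending on the matrix, the rate from every nonzero starting point is linear, $\Theta(k^{-2c})$ or $\exp(-\Theta(\sqrt k))$.

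**Keywords:** monotone equations; spectral gradient method; inertial step; line search; worst-case rate

**Mathematics Subject Classification:** 65H10, 90C30, 90C56

## 1. Introduction

A spectral gradient method moves from $m_k$ along $t_k=-\gamma_kg_k$, where $g_k$ is the current gradient. Given a difference $s$ of points and the corresponding difference $w$ of gradients, Barzilai and Borwein [1] took $\gamma_k$ to be one of

$$\overline\beta=\frac{\|s\|^2}{\langle s,w\rangle},\qquad \widehat\beta=\frac{\langle s,w\rangle}{\|w\|^2}.\tag{1.1}$$

On strictly convex quadratics their method converges R-linearly [2], and Yang and Yuan [3] recently determined its sharp asymptotic factor.

The hyperplane projection of Solodov and Svaiter [4] carries such directions over to the problem

$$\Gamma(m)=0,\qquad m\in C,\tag{1.2}$$

where $\Gamma:\mathbb R^n\to\mathbb R^n$ is monotone and $C$ is closed and convex. Zhang and Zhou [5] used a modified long parameter, Yu et al. [6] mixed the two parameters, and Awwal et al. [7] computed them from inertial points. The method iSDFM of Aji et al. [8] unites the last two ideas. It accepts a trial point $p=m_k+\Lambda t_k$ when

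$$-\langle\Gamma(p),t_k\rangle\ge\sigma\Lambda\|t_k\|^2\min\{1,\|\Gamma(p)\|^{1/c}\},\qquad c\ge1.\tag{1.3}$$

The last factor is absent in [5]. Li and Li [9] used $\|\Gamma(p)\|$, powers of this residual appear in [10], and Hamiss et al. [11] clip it away from zero.

The convergence theorem in [8] reads the same for every $c$ and gives no rate. For other projection methods, complexity upper bounds [12] and linear convergence under an error bound [13] are available. Together with [2, 3], this suggests that iSDFM should converge linearly on strongly monotone equations and that $c$ is only a tuning constant. We ask what $c$ actually does, and find that both suggestions are false. Table 1 gives the answer.

**Table 1.** Worst-case exponents of $1/k$ for solvable Lipschitz problems. Here $\kappa$ is the initial trial step, and $c=2$, $\kappa=1$ are the values used in [8].

| Class | Quantity | Exponent | For $c=2$ | Proved optimal for |
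|---|---|---|---|---|
| Monotone | best residual | $c/(2c+2)$ | $1/3$ | all parameters |
| Monotone with a local error bound | error | $c/2$ | $1$ | $\kappa=1$ |
| Strongly monotone | error | $c-1/2$ | $3/2$ | all parameters |

The contributions are as follows.

- The three upper bounds are proved. The first two come from the Fejér argument of [4]. The third also uses a term which that argument discards.
- Each bound is matched by runs of iSDFM on fixed maps in two or three variables. We know of no earlier sharp rates for the rule (1.3) with general $c$.
- For $\kappa=1$ and the further parameter conditions (4.1), exact rates are found from every nonzero starting point on a family of planar linear systems.

Section 2 contains the algorithm and the upper bounds. Section 3 constructs the worst-case problems, Section 4 treats the linear systems, and Section 5 concludes.

## 2. The algorithm and convergence rate analysis

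Let $S$ be the solution set of (1.2). We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$.

**Definition 2.1.** The map $\Gamma$ is *strongly monotone* if there is $\tau>0$ such that $\langle\Gamma(m)-\Gamma(m'),m-m'\rangle\ge\tau\|m-m'\|^2$ for all $m,m'$.

**Definition 2.2.** A *local error bound* holds if every point of $S$ has a neighborhood $V$ and a constant $\tau>0$ such that $\|\Gamma(m)\|\ge\tau\operatorname{dist}(m,S)$ on $V\cap C$.

**Algorithm 1 (iSDFM [8], with zero tolerance).**

**Input:** $m_{-1},m_0\in C$; $\eta\in(0,2)$; $\kappa,r>0$; $\sigma,\mu,\varsigma\in(0,1)$; $c\ge1$; $\alpha_k\in[0,1]$. Write $g_k=\Gamma(m_k)$ and $v_k=m_k+\alpha_k(m_k-m_{k-1})$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Stop if $g_k=0$. Put $\gamma_0=1$. For $k\ge1$, evaluate (1.1) at $s_k=v_k-v_{k-1}$ and $w_k=\Gamma(v_k)-\Gamma(v_{k-1})+rs_k$, and put

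$$\gamma_k=(1-\theta_k)\overline\beta_k+\theta_k\widehat\beta_k,\qquad \theta_k=1-\frac{\mu\langle g_k,s_k\rangle^2}{\max\{\|g_{k-1}\|,\|g_k\|\}^2\|s_k\|^2}.$$

**Step 2.** Let $\lambda_k$ be the first of the numbers $\lambda=\kappa\varsigma^j\gamma_k$, $j=0,1,\dots$, for which $p=m_k-\lambda g_k$ satisfies

$$\langle\Gamma(p),g_k\rangle\ge\sigma\lambda\|g_k\|^2\min\{1,\|\Gamma(p)\|^{1/c}\}.\tag{2.1}$$

Call the accepted point $p_k$.

**Step 3.** Stop if $\Gamma(p_k)=0$. Otherwise, with $P_C$ the projection onto $C$, put

$$m_{k+1}=P_C\Big[m_k-\eta\frac{\langle\Gamma(p_k),m_k-p_k\rangle}{\|\Gamma(p_k)\|^2}\Gamma(p_k)\Big].$$

**Remark 2.3.** Condition (2.1) is (1.3) divided by $\gamma_k$. We have indexed the inertial points so that $\gamma_k$ uses the two most recent ones. The case $s_k=0$ is unspecified in [8], and there we use $m_k,m_{k-1}$ in place of $v_k,v_{k-1}$. With $d_k=m_{k+1}-m_k$,

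$$v_k-v_{k-1}=(1+\alpha_k)d_{k-1}-\alpha_{k-1}d_{k-2}.\tag{2.2}$$

The standing assumptions are:

(A₁) $\Gamma$ is monotone on $\mathbb R^n$.

(A₂) $\Gamma$ is $L$-Lipschitz on $\mathbb R^n$.

(A₃) $S\ne\emptyset$.

We repeatedly use an elementary fact about positive sequences, valid for $K,q>0$:

$$a_k-a_{k+1}\ge Ka_k^{1+q}\ \Rightarrow\ a_k=O(k^{-1/q}),\qquad a_k-a_{k+1}\asymp a_k^{1+q}\ \Rightarrow\ a_k\asymp k^{-1/q}.\tag{2.3}$$

Both implications follow by summing the increments of $a_k^{-q}$.

**Lemma 2.4.** *Assume (A₁)–(A₃) and consider an infinite run. Put $R_k=\|\Gamma(p_k)\|$ and $\pi_k=\langle\Gamma(p_k),m_k-p_k\rangle$. For every $\widehat m\in S$,*

$$\|m_k-\widehat m\|^2-\|m_{k+1}-\widehat m\|^2\ge\eta(2-\eta)\frac{\pi_k^2}{R_k^2}+2\eta\frac{\pi_k}{R_k^2}\langle\Gamma(p_k),p_k-\widehat m\rangle,\tag{2.4}$$

*and both terms on the right are nonnegative. There are $c_1,c_2>0$ such that*

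$$R_k\le c_1\|g_k\|,\qquad \pi_k\ge c_2\|g_k\|^2R_k^{1/c}.\tag{2.5}$$

*Proof.* For (2.4), use the nonexpansiveness of $P_C$, expand the square, and write $m_k-\widehat m=(m_k-p_k)+(p_k-\widehat m)$. The signs follow from (2.1) and (A₁). In particular, $m_k$ and $g_k$ are bounded.

By (A₁) and (A₂), $r/(L+r)^2\le\widehat\beta_k\le\overline\beta_k\le1/r$. Also $\langle\Gamma(p),g_k\rangle\ge(1-L\lambda)\|g_k\|^2$, so (2.1) holds whenever $\lambda\le1/(L+\sigma)$. Hence

$$\min\{\kappa\gamma_k,\varsigma/(L+\sigma)\}\le\lambda_k\le\kappa\gamma_k.$$

Now $R_k\le(1+L\lambda_k)\|g_k\|$, and (2.1) gives $\pi_k\ge\sigma\lambda_k^2\|g_k\|^2\min\{1,R_k^{1/c}\}$. Since $R_k$ is bounded, (2.5) follows. □

**Theorem 2.5.** *Under (A₁)–(A₃), every infinite run converges to a point $m^*\in S$, and:*

*(i) $\min_{j\le k}\|g_j\|=o(k^{-c/(2c+2)})$;*

*(ii) under a local error bound, $\|m_k-m^*\|=O(k^{-c/2})$;*

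*(iii) under strong monotonicity, $\|m_k-m^*\|=O(k^{-(c-1/2)})$.*

*Proof.* Write $G=\|g_k\|$. Since $2/c-2\le0$, (2.5) gives

$$\pi_k^2/R_k^2\ge c_2^2G^4R_k^{2/c-2}\ge c_3G^{2+2/c},\qquad c_3>0.\tag{2.6}$$

(i) By (2.4) and (2.6), $\sum_k\|g_k\|^{2+2/c}<\infty$. A nonincreasing summable sequence is $o(1/k)$, which proves (i). All cluster points lie in $S$, and (2.4) then forces convergence.

(ii) Apply (2.4) with $\widehat m$ a nearest solution to $m_k$. For large $k$, the numbers $a_k=\operatorname{dist}(m_k,S)^2$ satisfy $a_k-a_{k+1}\ge c_4a_k^{1+1/c}$ with $c_4>0$. Hence $a_k=O(k^{-c})$. Since $\|m^*-\widehat m\|\le\|m_k-\widehat m\|$, we have $\|m_k-m^*\|\le2\sqrt{a_k}$.

(iii) Here $\langle\Gamma(p_k),p_k-m^*\rangle\ge\tau R_k^2/L^2$. The right side of (2.4) is therefore at least a positive constant times

$$G^4R_k^{2/c-2}+G^2R_k^{1/c}.\tag{2.7}$$

If $R_k\le G^{2c/(2c-1)}$, the first summand is at least $G^{4c/(2c-1)}$. Otherwise the second is. Since $G\ge\tau\|m_k-m^*\|$, (2.3) applies to $a_k=\|m_k-m^*\|^2$ with $q=1/(2c-1)$. □

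**Remark 2.6.** Replace $\|\Gamma(p)\|$ inside the minimum in (2.1) by $\|\Gamma(p)\|/\|g_k\|$. The same proof bounds $\pi_k/R_k$ below by a positive multiple of $\|g_k\|$, so convergence becomes linear under a local error bound. The sublinear rates under that hypothesis are thus caused by the unnormalized residual in the test.

## 3. Worst-case test problems

### 3.1. A strongly monotone problem

The two terms of (2.7) balance when $R_k\asymp G^{2c/(2c-1)}$, which is much smaller than $G$. In a worst case, therefore, the trial points are far closer to the solution than the iterates, but $\Gamma(p_k)$ is almost orthogonal to $g_k$. We sustain this with a thin zigzag.

Choose integers $j_0>j_*\ge0$ with $\kappa\varsigma^{j_*}\le1$ and $a:=\varsigma^{j_*-j_0}-r>0$. Put

$$b=\frac1{\kappa\varsigma^{j_0}}=\frac{a+r}{\kappa\varsigma^{j_*}}>a,\qquad q=1-\frac ab,\qquad B=2-\frac{\eta a}b\in(0,2),\qquad\nu=\frac1{2c}.$$

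For constants $\epsilon\in(0,a)$ and $M\ge1$ to be fixed, put $\rho=\epsilon/(8b)$ and $K=BaM/(\eta q^\nu)$. Choose $y_*>0$ with $3Ky_*^\nu\le\epsilon/4$.

**Problem 1.** Let $C=\mathbb R^2$ and

$$\Gamma(x,y)=\big(bx-(b-\epsilon)T(x,y)+N(x,y),\ ay\big),$$

where

$$T=\operatorname{sgn}(x)\min\{|x|,(2\rho|y|-|x|)_+\},\qquad N=K\big(\min\{y_*,(|y|-|x|)_+\}\big)^{1+\nu}.$$

The function $T$ is $1$-Lipschitz in $x$ and $2\rho$-Lipschitz in $y$, and $N$ is $\epsilon/4$-Lipschitz. Thus $\Gamma$ is Lipschitz and strongly monotone, with modulus at least $\epsilon-\rho b-\epsilon/4>\epsilon/2$. Its zero is the origin. Moreover,

$$\Gamma(x,y)=\begin{cases}(bx,\ ay),&|y|\le|x|,\\ \big(\epsilon x+K(|y|-|x|)^{1+\nu},\ ay\big),&|x|\le\rho|y|,\ |y|\le y_*.\end{cases}\tag{3.1}$$

**Theorem 3.1.** *For every admissible choice of parameters in Algorithm 1, there are $\epsilon$, $M$ and starting points for which the run on Problem 1 is infinite and $\|m_k\|\asymp k^{-(c-1/2)}$.*

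*Proof.* The function $\Phi(z)=z(1+B(z-1))^{\nu-1}$ satisfies $\Phi(1)=1$ and $\Phi'(1)=1-(1-\nu)B\in(-1,1)$. Fix $I=[1-\zeta,1+\zeta]$, with $0<\zeta\le1/8$, that $\Phi$ maps into its interior.

We choose $\epsilon$ small, then $M$ large, then $x_0>0$ small. Constants in $O(\cdot)$ are independent of $\epsilon,M,k$, and $o(1)$ tends to zero with $x_0$, uniformly in $k$. Start from $m_{-1}=m_0=(x_0,Y_0)$, where $Mx_0Y_0^{\nu-1}=1$.

We prove inductively that

$$m_k=(x_k,(-1)^kY_k),\qquad 0<x_k\le x_0,\quad Y_k>0,\qquad z_k:=Mx_kY_k^{\nu-1}\in I,\tag{3.2}$$

and that, with $\ell_j=Y_j/x_j$, each earlier step satisfies

$$d_j=-(Y_j+Y_{j+1})\,(\psi_j,(-1)^j),\qquad \frac12\le\frac{Y_{j+1}}{Y_j}\le2,\qquad\frac B{2\eta}\le\frac{\psi_j}{\ell_j}\le\frac{2B}\eta.\tag{3.3}$$

Note that (3.2) gives $\ell_k=(M/z_k)^{1/(1-\nu)}x_k^{1/(2c-1)}=o(1)$.

*The spectral parameter.* Let $k\ge1$. By (3.3), $v_k$ and $v_{k-1}$ lie in the first region of (3.1). The second components of consecutive steps have opposite signs, so they cannot cancel in (2.2). Since $\ell_j\le2\ell_{j+1}$, the ratio of the first component of $s_k$ to the second is $O(\ell_k)$. Both quotients (1.1), and hence $\gamma_k$, equal $(1+O(\ell_k^2))/(a+r)$. Trial $j_*$ therefore has

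$$\lambda=(1+O(\ell_k^2))/b.\tag{3.4}$$

For $k=0$, the same holds for trial $j_0$.

*The line search.* An earlier trial has $\lambda b\ge(1+o(1))/\varsigma$. Its point lies in the first region of (3.1), and

$$\langle\Gamma(p),g_k\rangle=b^2(1-\lambda b)x_k^2+O(Y_k^2)<0,$$

so it is rejected. The trial (3.4) gives $p=\big(O(\ell_kY_k),(-1)^kqY_k(1+o(1))\big)$, which lies in the second region. Using $MY_k^\nu=z_k\ell_k$, we obtain

$$\Gamma(p)=aqY_k(1+o(1))\,(\psi_k,(-1)^k),\qquad\psi_k=\ell_k\Big(\frac{Bz_k}\eta+O(\epsilon)+o(1)\Big).$$

For small $\epsilon$, this $\psi_k$ obeys the bounds in (3.3). The left side of (2.1) is at least $a^2qY_k^2(1+o(1))$. The right side is at most

$$\sigma bx_k^2(aqY_k)^{2\nu}(1+o(1))=\sigma b(aq)^{2\nu}(z_k/M)^2Y_k^2(1+o(1)).$$

For large $M$, the trial is accepted.

*The update.* Step 3 gives $d_k=-D(\psi_k,(-1)^k)$, where

$$D=\frac{\eta\lambda(b\psi_kx_k+aY_k)}{1+\psi_k^2}=Y_k\big(2+B(z_k-1)+O(\epsilon)+o(1)\big).$$

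Thus $Y_{k+1}=D-Y_k$ satisfies (3.3), and $1-x_{k+1}/x_k$ lies between two positive multiples of $\ell_k^2$. Consequently

$$z_{k+1}=\Phi(z_k)+O(\epsilon)+o(1)\in I,$$

which closes the induction.

Finally, $x_k-x_{k+1}\asymp x_k^{1+2/(2c-1)}$ and $\|m_k\|\asymp x_k$. Apply (2.3). □

### 3.2. Two problems on the nonnegative orthant

Let $H$ be an even convex function with $H(0)=0$ and $H(x)>0$ for $x\ne0$. Put

$$D=\{(x,y,z):y\le-H(x)\},\qquad\delta(m)=\operatorname{dist}(m,D),\qquad n(m)=\frac{m-P_Dm}{\delta(m)},$$

with $n=0$ on $D$. Given $u,\omega>0$ and $K\in\mathbb R$, let $f(\delta)=u\delta(1+K\delta^{1/c})$ on an interval $[0,\delta_*]$ so short that $u/2\le f'\le2u$. Continue $f$ along its tangent line. Define

$$\Gamma(m)=f(\delta(m))\,n(m)+\omega\,(0,z,-y),\qquad C=\mathbb R^3_+.\tag{3.5}$$

The first term is the gradient of the convex function $\int_0^{\delta(m)}f$. It is Lipschitz, being the composition of $I-P_D$ with a Lipschitz radial map. The second term is linear and skew. Hence (A₁) and (A₂) hold.

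Since $n_2\ge0$ and $n_3=0$ everywhere,

$$\|\Gamma(m)\|^2\ge f(\delta(m))^2+\omega^2(y^2+z^2)\qquad(m\in C).\tag{3.6}$$

In particular, $S=\{0\}$. Put $K_0=2\sigma(2u+\omega)^{1/c}/u$.

**Lemma 3.2.** *Let $m_k=(x,0,0)$ with $x>0$. Write $\delta=\delta(m_k)$ and $n=n(m_k)$, and suppose $n_1,n_2>0$. Associate with a trial step $\lambda$ the number $e=1-\lambda f(\delta)/\delta<1$. The trial is rejected if $e\le0$ and passes (2.1) if $e\ge K_0\delta^{1/c}$. The accepted trial gives $m_{k+1}=((x-E)_+,0,0)$, where*

$$E=\frac{\eta(1-e)\delta\,n_1f(e\delta)^2}{f(e\delta)^2+\omega^2(1-e)^2\delta^2n_2^2}\le\eta\delta.$$

*If also $e\le1/2$, then*

$$\frac{\eta u^2}{8(u^2+\omega^2)}\,e^2\delta n_1\le E\le\frac{8\eta u^2}{\omega^2n_2^2}\,e^2\delta n_1.\tag{3.7}$$

*Proof.* We have $g_k=f(\delta)n$ and $p=P_Dm_k+e\delta n$. The third component of $\Gamma(p)$ is $\omega(1-e)\delta n_2>0$, so the right side of (2.1) is positive. Since $\Gamma(P_Dm_k)\perp n$, monotonicity gives $\langle\Gamma(p),n\rangle\le0$ when $e\le0$. Such a trial is rejected.

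For $e>0$,

$$\Gamma(p)=f(e\delta)n+(0,0,\omega(1-e)\delta n_2),\qquad\|\Gamma(p)\|\le(2u+\omega)\delta.$$

The test reads $f(e\delta)\ge\sigma(1-e)\delta\min\{1,\|\Gamma(p)\|^{1/c}\}$, and this holds if $e\ge K_0\delta^{1/c}$. Before projection, the point in Step 3 has first coordinate $x-E$ and its other coordinates are negative. The bounds (3.7) follow from $ue\delta/2\le f(e\delta)\le2ue\delta$. □

**Problem 2.** Take (3.5) with $H(x)=|x|\sqrt{a/(1-a)}$, where $0<a<1$.

On the positive first axis, $n=(\sqrt a,\sqrt{1-a},0)$ and $\delta=x\sqrt a$. Thus $x\sqrt a\le\delta(m)+\sqrt{y^2+z^2}$ on $C$, and (3.6) yields an error bound on all of $C$.

**Theorem 3.3.** *Let $\kappa=1$ and let the other parameters be arbitrary. There are $a,u,\omega,K$ such that, for all small $x_0>0$, the run on Problem 2 from $m_{-1}=m_0=(x_0,0,0)$ is infinite and $\|m_k\|\asymp k^{-c/2}$.*

*Proof.* Write $\delta_k=\delta(m_k)$. Suppose the iterates and secant points lie on the positive first axis. Then $w_k=q_k\langle n,s_k\rangle n+rs_k$, where $q_k=f'(\widetilde\delta_k)$ and $\widetilde\delta_k$ lies between the values of $\delta$ at the secant points. Put $\varrho_k=\|g_k\|^2/\|g_{k-1}\|^2\le1$. Then $\gamma_k=G(q_k,\varrho_k)$, where

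$$G(q,\varrho)=\widehat\beta+\mu a\varrho(\overline\beta-\widehat\beta),\qquad\overline\beta=\frac1{qa+r},\qquad\widehat\beta=\frac{qa+r}{q^2a+2qar+r^2}.$$

As $u\to\infty$, uniformly for $a\in[1/2,1]$,

$$uG(u,1)\to1+\mu(1-a),\qquad\chi:=-u\,\partial_qG(u,1)/G(u,1)\to1.$$

At $a=1$ we have $uG(u,1)=u/(u+r)<1$. Take $u=\varsigma^{-j_0}(1+\varsigma)/2$ with $j_0$ large. By the intermediate value theorem there is $a\in(1/2,1)$ with

$$uG(u,1)=1,\qquad\frac3{4c}\le\chi\Big(1+\frac1c\Big)-1\le\frac5{4c}.$$

Next choose $\omega$ large, put $K=2cK_0$, and choose $x_0$ small. Constants in $O(\cdot)$ below do not depend on $\omega$ or $K$.

At $k=0$, the trials $j<j_0$ have $e<0$. Trial $j_0$ has $e$ close to $(1-\varsigma)/2$ and is accepted.

Suppose that the accepted values satisfy $0<e_j\le1/2$ for $j<k$. By (3.7), $1-x_{j+1}/x_j=O(e_j^2/\omega^2)$. The iterates and secant points therefore stay on the positive axis, and

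$$\widetilde\delta_k/\delta_k=1+O(\omega^{-2}),\qquad0\le1-\varrho_k=O(e_{k-1}^2/\omega^2).$$

The first trial at iteration $k$ has $1-e_k=G(q_k,\varrho_k)\,u(1+K\delta_k^{1/c})$. Expanding at $q=u$ gives

$$e_k=K\delta_k^{1/c}\Big[\chi\Big(1+\frac1c\Big)\Big(\frac{\widetilde\delta_k}{\delta_k}\Big)^{1/c}-1+o(1)\Big]+e_k',$$

where $o(1)\to0$ as $x_0\to0$, uniformly in $k$, and

$$e_k'=\mu a(1-\varrho_k)(\overline\beta_k-\widehat\beta_k)f(\delta_k)/\delta_k.$$

With our choices, the bracket lies in $[1/(2c),2/c]$ and $0\le e_k'\le e_{k-1}/4$. Hence

$$K_0\delta_k^{1/c}\le e_k\le4K_0\delta_k^{1/c}+e_{k-1}/4\le1/2.$$

This trial is accepted, and the induction continues.

Since $\delta_{k-1}\le2\delta_k$, the last display also shows that $e_k/\delta_k^{1/c}$ is bounded. By (3.7), $x_k-x_{k+1}\asymp x_k^{1+2/c}$. Apply (2.3). □

**Problem 3.** Take (3.5) with $H(x)=|x|^\beta$, $\beta>2$, and with $u=r/\kappa$, $\omega=1$, $K=-2K_0$.

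**Theorem 3.4.** *For every admissible choice of parameters and all small $x_0>0$, the run on Problem 3 from $m_{-1}=m_0=(x_0,0,0)$ is infinite and*

$$\min_{j\le k}\|g_j\|=\|g_k\|\asymp k^{-c/(2c+2-2c/\beta)}.$$

*Since $\beta$ can be arbitrarily large, the exponent in Theorem 2.5(i) cannot be increased.*

*Proof.* The projection of $(x,0,0)$ onto $D$ is $(\bar x,-\bar x^\beta,0)$, where $x=\bar x+\beta\bar x^{2\beta-1}$. As $x\downarrow0$,

$$\delta\sim x^\beta,\qquad\frac{d\delta}{dx}=n_1\sim\beta x^{\beta-1},\qquad n_2\to1,\qquad\frac{dn}{dx}=O(x^{\beta-2}).$$

Thus the derivative of $\Gamma(x,0,0)=f(\delta)n$ is $O(x^{\beta-1})$, and its first component is $O(x^{2\beta-2})$.

By Lemma 3.2, $0<x_k-x_{k+1}\le\eta\delta_k=o(x_k)$. The iterates remain on the positive axis, and the secant points have first coordinates $x_k(1+o(1))$. For $k\ge1$, both quotients (1.1) therefore equal $(1+O(x_k^{2\beta-2}))/r$. The first trial has

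$$e_k=2K_0\delta_k^{1/c}+O(x_k^{2\beta-2})=(2K_0+o(1))\delta_k^{1/c},$$

because $2\beta-2>\beta/c$. It is accepted, and (3.7) gives $x_k-x_{k+1}\asymp x_k^{2\beta(1+1/c)-1}$. Apply (2.3), noting that $\|g_k\|=f(\delta_k)\asymp x_k^\beta$ is decreasing. □

**Remark 3.5.** The proofs of Theorems 3.1 and 3.4 use only $\alpha_k,\theta_k\in[0,1]$. No other rule for choosing the inertial weights or the convex combination in this range can improve those two exponents.

## 4. Application to linear systems

The preceding maps are nonlinear and their starting points are special. We now show that slow convergence needs neither feature. Assume

$$\kappa=1,\qquad\alpha_k\to\alpha,\qquad\eta\varsigma\ne1,\qquad(1+\alpha)\eta\varsigma\ne1.\tag{4.1}$$

The experiments in [8] have $\kappa=1$, $\alpha=0$ and $\eta\varsigma=0.8413$, so they satisfy (4.1). Let $C=\mathbb R^2$ and $\Gamma(m)=Am$, where

$$A=\begin{pmatrix}a+b&-\omega\\ \omega&a-b\end{pmatrix},\qquad\omega>\omega_0,\quad a>\omega^8,\quad|2b-r|<\omega^{-5}.\tag{4.2}$$

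Here $\omega_0$ is a sufficiently large constant depending only on the parameters of the algorithm. Put $h=1/\omega$. In this section, constants in $O(\cdot)$ depend only on those parameters. Constants in $\asymp$, and the meaning of "large $k$", may also depend on $A$ and the run.

Identify $\mathbb R^2$ with $\mathbb C$. If $z$ has argument $\phi$, then $Az=(P(\phi)+\mathrm iQ(\phi))z$, where

$$P(\phi)=a+b\cos2\phi,\qquad Q(\phi)=\omega-b\sin2\phi>0.$$

For a secant with argument $\chi$, the reciprocals of the long and short parameters are $X(\chi)=P(\chi)+r$ and $U(\chi)=X(\chi)+Q(\chi)^2/X(\chi)$. Define

$$F(\phi)=U(\phi+\pi/2)-P(\phi)=r-2b\cos2\phi+\frac{(\omega+b\sin2\phi)^2}{a+r-b\cos2\phi}.$$

The fraction and its first two derivatives are $O(h^6)$.

Let $\phi_k$ and $\chi_k$ be arguments of $g_k$ and $s_k$ modulo $\pi$, with $\phi_{k+1}$ chosen nearest to $\phi_k$. For a trial step $\lambda$, put $\Delta=1/\lambda-P(\phi_k)$. Then $\Gamma(p)=\lambda g_k(\Delta-\mathrm iQ(\phi_k))\ne0$, and the test and the resulting step are

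$$\Delta\ge\sigma\min\{1,\|\Gamma(p)\|^{1/c}\},\qquad d_k=-\eta\lambda g_k\frac{\Delta}{\Delta+\mathrm iQ(\phi_k)}.\tag{4.3}$$

For $k\ge1$, let $\Delta_k$ and $\tau_k$ be the left and right sides of this test at the first trial. We have $X(\chi_k)\le1/\gamma_k\le U(\chi_k)$, $U(\chi_k)-1/\gamma_k=O(1-\theta_k)$, $1-\theta_k\le\cos^2(\chi_k-\phi_k)$ and $U'=O(1)$. Therefore

$$\Delta_k=r+b\cos2\chi_k-b\cos2\phi_k+O(h^6),\qquad\Delta_k\ge2b\sin^2\phi_k-h^5,\tag{4.4}$$

$$\Delta_k=F(\phi_k)+O(|\cos(\chi_k-\phi_k)|).\tag{4.5}$$

Call step $k\ge1$ *full* if its first trial is accepted. In that case (4.3) gives, with real error terms,

$$\begin{gathered}a\,d_k=\mathrm i\eta h\Delta_kg_k(1+O(h))e^{\mathrm iO(h\Delta_k)},\\ \phi_{k+1}-\phi_k=\eta h\Delta_k(1+O(h)),\qquad|g_{k+1}/g_k|=1+O(h^2\Delta_k).\end{gathered}\tag{4.6}$$

Otherwise call the step *reduced*. Its second trial has $\Delta=(1/\varsigma-1)a+O(1)>\sigma$ and is accepted, so

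$$a\,d_k/g_k=-\eta\varsigma+O(h^7),\qquad g_{k+1}/g_k=1-\eta\varsigma+O(h^7),\qquad\phi_{k+1}-\phi_k=O(h^7).\tag{4.7}$$

If $m_0\ne0$, the run is infinite. For $k\ge1$, (4.6) and (4.7) show that $g_k\ne0$ implies $g_{k+1}\ne0$. If $m_1=0$, then $\Gamma(p_0)=((1-2a\lambda_0)A+\lambda_0(\det A)I)m_0$ is parallel to $m_0$. As $A$ has no real eigenvector, $\lambda_0=1/(2a)$. But then (4.3) gives $g_1/g_0=1-\eta/2+O(h)\ne0$, a contradiction.

By Theorem 2.5, $g_k\to0$. Hence $\tau_k\asymp|g_k|^{1/c}\to0$.

**Lemma 4.1.** *Assume (4.1) and (4.2), and let $k$ be large.*

*(i) If step $k-1$ is reduced, then $\Delta_k=r+O(h)$ and step $k$ is full.*

*(ii) If steps $k-2$ and $k-1$ are full and $\Delta_{k-1}\ge\frac34\Delta_{k-2}$, then $\Delta_k=F(\phi_k)+O(h\Delta_{k-1})$.*

*Proof.* (i) Use (2.2). If step $k-2$ is full, then $as_k/g_{k-1}=-(1+\alpha_k)\eta\varsigma+O(h)$. If it is reduced, then

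$$as_k/g_{k-2}=-\eta\varsigma\big[(1+\alpha_k)(1-\eta\varsigma)-\alpha_{k-1}\big]+O(h^7),$$

and the bracket tends to $1-(1+\alpha)\eta\varsigma\ne0$. In both cases $\chi_k=\phi_k+O(h)$ modulo $\pi$. Apply (4.4) and $\tau_k\to0$.

(ii) By (4.6), for $j=k-2,k-1$,

$$\frac{a\,d_j}{\mathrm i\eta hg_k}=\Delta_j(1+O(h))e^{\mathrm iO(h\Delta_{k-1})}.$$

For large $k$ we have $\alpha_{k-1}\le0.6(1+\alpha_k)$. So $as_k/(\mathrm i\eta hg_k)$ has real part at least $\Delta_{k-1}/10$ and imaginary part $O(h\Delta_{k-1}^2)$. Apply (4.5). □

**Theorem 4.2.** *Assume (4.1) and (4.2). For every $m_{-1}$ and every $m_0\ne0$:*

*(i) if $\min F>0$, then $\log(1/\|m_k\|)\asymp k$;*

*(ii) if $\min F=0$, then $\|m_k\|\asymp k^{-2c}$;*

*(iii) if $\min F<0$, then $\log(1/\|m_k\|)\asymp\sqrt k$.*

*For fixed $a$ and $\omega$, all three cases occur as $b$ varies in (4.2).*

*Proof.* The last claim follows from continuity and $\min F=r-2b+O(h^6)$.

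*Division into blocks.* Outside the intervals $W_n=[n\pi-h^2,n\pi+h^2]$, (4.4) gives $\Delta_k\ge rh^4/2$. For large $k$, reduced steps therefore occur only inside these intervals. By Lemma 4.1(i), the step after a reduced one advances the angle by $\eta rh(1+O(h))$, which carries it beyond that interval. So each $W_n$ sees at most one reduced step of large index.

If $\phi_k$ were bounded above, there would be finitely many reduced steps, and the sum of $\Delta_k$ over full steps would be finite. By (4.6) this contradicts $g_k\to0$. Hence $\phi_k\to\infty$.

Let $k_n$ be the first index with $\phi_k\ge(n-\frac12)\pi$, and let $n$ be large. By (4.6) and (4.7), $|g_k|\asymp|g_{k_n}|$ for $k_n\le k\le k_{n+1}$. Step $k_n$ has $|d_{k_n}|\asymp|m_{k_n}|$, so by (2.4) it reduces $|m|$ by at least a fixed fraction. The ratios $|m_{k_{n+1}}|/|m_{k_n}|$ thus lie in a compact subset of $(0,1)$, and

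$$\log(1/|m_{k_n}|)\asymp n.\tag{4.8}$$

*Tracking of $F$.* Call $k$ *locked* if steps $k-1$ and $k$ are full and

$$\Delta_k\ge\tfrac34\Delta_{k-1},\qquad|\Delta_k-F(\phi_k)|\le\Delta_k/10.$$

For such $k$, Lemma 4.1(ii) gives

$$\Delta_{k+1}=F(\phi_{k+1})+O(h\Delta_k)=F(\phi_k)+O(h\Delta_k)\in[0.8\Delta_k,1.2\Delta_k].$$

So $k+1$ is locked unless step $k+1$ is reduced.

For $k_n\le k\le k_n+4$, the steps are full, $0.9r\le\Delta_k\le2.1r$, and $F(\phi_k)=2r+O(h)$. Since $2.1(3/4)^3<0.9$, some $j\in\{k_n+1,k_n+2,k_n+3\}$ has $\Delta_j\ge\frac34\Delta_{j-1}$. By Lemma 4.1(ii), $j+1$ is locked.

*Length of a block.* If $\min F>0$, a large locked index has $\Delta_{k+1}\ge0.7\min F>\tau_{k+1}$. All later indices are locked, and $k_{n+1}-k_n$ is bounded. With (4.8), this proves (i).

If $\min F\le0$, let $\phi^*$ be the first zero of $F$ in $[-\pi/2,\pi/2]$. Outside $W_0$, $F$ is positive on this interval, and on $W_0$ we have $F''>0$. So $\phi^*$ has multiplicity $l=2$ in case (ii) and $l=1$ in case (iii).

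Put $y_k=n\pi+\phi^*-\phi_k$. Along the locked indices just found, $y_k-y_{k+1}=O(hy_k)$, so $y_k$ stays positive. Moreover,

$$y_k-y_{k+1}\asymp F(\phi_k)\asymp y_k^l.$$

Since $\phi_k\to\infty$, this phase ends with a reduced step. At its last locked index, $\tau_k\le\Delta_k<1.25\,\tau_{k+1}$, and hence $y_k^l\asymp|m_{k_n}|^{1/c}$. The rest of the block has a number of steps bounded independently of $n$, by the lower bound on $\Delta_k$ outside $W_n$.

Summing the increments of $1/y_k$ when $l=2$, and of $\log(1/y_k)$ when $l=1$, gives

$$k_{n+1}-k_n\asymp\begin{cases}|m_{k_n}|^{-1/(2c)},&l=2,\\ n,&l=1.\end{cases}$$

In the first case, geometric summation gives $k_n\asymp k_{n+1}\asymp|m_{k_n}|^{-1/(2c)}$, which proves (ii). In the second, $k_n\asymp n^2$, and (4.8) proves (iii). □

## 5. Conclusions

The constant $c$ in the line search fixes the worst-case exponents of iSDFM on solvable Lipschitz problems. They are $c-1/2$ for the error under strong monotonicity and $c/(2c+2)$ for the best residual under monotonicity. For $\kappa=1$, the exponent under a local error bound is $c/2$. Under (4.1), convergence can be sublinear from every nonzero starting point, even for linear systems with condition number arbitrarily close to one. Normalizing the residual as in Remark 2.6 restores linear convergence under a local error bound.

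These results are asymptotic and concern exact arithmetic, so they do not conflict with the experiments in [8]. We have not settled whether $c/2$ is optimal for every $\kappa\ne1$, or whether the exponents $c/2$ and $c/(2c+2)$ remain optimal when $C=\mathbb R^n$.
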